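# Overestimation Bias Is Nearly Irreducible in Every Deterministic Acyclic Domain with Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy value updates overestimate, and many algorithms try to cancel this bias with a temperature or a correction that is estimated from data. We ask how much of the bias any such method can remove in a given domain. We consider acyclic domains with known transitions, whose rewards are observed with independent Gaussian errors of fixed, known variances. For every deterministic domain and every reward function, we prove that every estimator errs by at least an inverse-polylogarithmic fraction of the greedy bias, at some reward function within a constant multiple of the simultaneous confidence intervals. This fraction depends only on the horizon and the ratio of the noise levels, and not on the number of states or actions. With stochastic transitions and equal noise levels, we show that this bound can fail by a polynomial factor. Over suitably wider intervals, however, an estimator can then at best square the normalized per-step bias, up to logarithms of the size of the domain.

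## 1 Introduction

Value-based reinforcement learning algorithms, such as Q-learning [1], back up the largest of several noisy action values. The largest estimate tends to have a positive error, and so the learned value is too high [2]. These errors accumulate. Over $H$ steps with reward noise $\sigma$, the greedy estimate has standard deviation at most $\sigma\sqrt H$, but its bias can be of order $\sigma H$.

Many algorithms are designed to counter this effect [3, 4, 5]. For two actions with Gaussian value estimates, Fox [6] found that the softmax update is exactly unbiased at the inverse-temperature $\beta=2|\mu_A|/\sigma_A^2$, where $\mu_A$ and $\sigma_A^2$ are the mean and variance of the estimated advantage. Since $\mu_A$ is unknown, $\beta$ has to be estimated [6, 7], and Fox left open how much of the guarantee then survives. Behind this lies a question about all estimators: in which domains can the bias be learned from data and removed?

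Exactly unbiased estimation of a maximum of Gaussian means is impossible with a fixed sample [8, 9], but this does not say how much bias must remain. Quantitative answers are known for particular structures. Results on estimating the $\ell_1$ norm [10, 11] imply that, in a chain of binary choices, the best estimator improves on the greedy one by a factor of order $\sqrt{\log H}$. Related work treats the detection of hidden paths in lattices and trees [12], and value estimation in linear bandits [13, 14] and stopping problems [15]. Instance-dependent lower bounds for general domains [16] use a single hardest alternative. In our setting such arguments give at most order $\sigma\sqrt H$, and so cannot account for accumulated bias.

In this work, we answer the question for all deterministic acyclic domains with independent Gaussian reward errors of fixed, known variances. Let $\kappa$ be the ratio of the largest to the smallest noise level. For every such domain and every reward function $r$, Theorem 7 shows that

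$$\text{minimax error near } r\ \geqslant\ \frac{\text{error of the greedy estimator at } r}{C\log^4(8H\kappa)},$$

where $C$ is an absolute constant, and "near" means within a constant multiple of the simultaneous confidence intervals. Thus no temperature schedule, ensemble, or learned correction improves on greedy updates by more than logarithms, uniformly over such a neighborhood. The theorem needs no assumption on action gaps or on the size of the domain. It also shows that accepting a polynomially larger variance does not remove the bias. To our knowledge, this is the first lower bound that matches overestimation bias, up to logarithms, on every instance of a general class of sequential decision problems.

The proof decomposes each path into nested detours. Noise can only inflate the value of a path by exploiting the alternatives to these detours, and the same alternatives can hide a real change in value from every estimator. We then prove a weaker bound for stochastic transitions with equal noise levels (Theorem 9), and show that some weakening is necessary (Proposition 10).

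## 2 Preliminaries

We consider a finite Markov Decision Process with known transition distribution $p(s'|s,a)$, an initial state $s_0$ from which all states are reachable, and one terminal state. The domain is *acyclic*, meaning that no state can be visited twice. We call a state–action pair $e=(s,a)$ an *edge*. There are $N$ edges, and the longest episode has $H\leqslant N$ steps. For a reward function $r\in\mathbb R^N$, the optimal value is $0$ in the terminal state, and otherwise

$$V(r;s)=\max_a\big(r(s,a)+\mathbb E_{s'|s,a\sim p}[V(r;s')]\big).$$

We write $V(r)=V(r;s_0)$. The *gap* $g(s,a)\geqslant0$ is the amount by which action $a$ falls short of this maximum. The value of any policy is $V(r)$ minus its expected sum of gaps.

The learner observes $Y=r+Z$, where the $Z_e\sim\mathcal N(0,\sigma_e^2)$ are independent and the $\sigma_e>0$ are known. Let $\kappa=\max_e\sigma_e/\min_e\sigma_e$. An *estimator* is any function of $Y$, possibly randomized. If each edge is sampled a fixed number of times with Gaussian rewards of known variance, then the sample means $Y$ are a sufficient statistic. Our estimators therefore include all algorithms that split, resample, or replay such data.

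Greedy updates yield the estimator $V(Y)$, whose bias is

$$B(r)=\mathbb E[V(r+Z)]-V(r)\geqslant0.$$

For a set of edges $I$, we write $Z(I)=\sum_{e\in I}Z_e$, and similarly for other vectors, and we let $v(I)=\sum_{e\in I}\sigma_e^2$. Let $d_I$ be the vector with entries $\sigma_e^2/\sqrt{v(I)}$ on $I$ and $0$ elsewhere. Adding $\theta d_I$ to the rewards changes the total reward of $I$ by $\theta\sqrt{v(I)}$, and changes each reward by at most $|\theta|\sigma_e$. If the rewards are $x+\sum_i\theta_id_{I_i}$ with disjoint $I_i$, then the statistics

$$(Y(I_i)-x(I_i))/\sqrt{v(I_i)}\sim\mathcal N(\theta_i,1)$$

are independent and sufficient for $\theta$. We use them to compute distances between distributions of $Y$.

We need two standard facts [17, Theorems 3.20 and 5.6]. Let $X$ be a maximum of finitely many affine functions of $Z$, each of variance at most $n$. By the Poincaré inequality, $\operatorname{Var}X$ is at most the expected variance of the function that attains the maximum. By Gaussian concentration, $\mathbb P(X-\mathbb EX>y)\leqslant\exp(-y^2/2n)$ for $y\geqslant0$, and so

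$$\mathbb E[(X-\mathbb EX-y)_+]\leqslant2\sqrt n\,\exp(-y^2/2n).\tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 What Makes Bias Irreducible

As Fox [6] points out, bias is only a problem to the extent that it is unknown. No lower bound can hold at a single reward function $r$, where the constant estimator $V(r)$ is perfect. We therefore ask an estimator to perform well on a neighborhood of $r$.

**Definition 1** (Irreducible error)**.** *Let $U(r,\rho)=\{x:|x_e-r_e|\leqslant\rho\sigma_e\ \forall e\}$. For $0<\delta\leqslant1$, the irreducible error is*

$$\mathcal E_\delta(r,\rho)=\inf_T\sup_{x\in U(r,\rho)}\Big(\big|\mathbb E_x[T]-V(x)\big|+\delta\operatorname{sd}_x(T)\Big),$$

*where the infimum is over all estimators, and the subscript $x$ indicates the true rewards.*

With $\delta=1$, this is the local minimax root-mean-square error, up to a factor $\sqrt2$. With small $\delta$, variance is nearly free and only bias is penalized. The estimator may be tailored to the domain and to $r$. We take $\rho$ to be at least

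$$\rho_0=C_0\sqrt{\log(8N\kappa/\delta)},$$

for a sufficiently large absolute constant $C_0$. This is the scale of simultaneous confidence intervals for the rewards.

Our lower bounds use the method of two priors [10, 11], in the following form. We abbreviate $\mathcal E=\mathcal E_\delta(r,\rho)$.

**Lemma 2.** *Take two priors on $U(r,\rho)$, such that $V$ varies by at most $w$ over the union of their supports. If the induced distributions of $Y$ are within total variation $\varepsilon^2$, with $\varepsilon\leqslant\delta/2$, then*

$$\mathbb E_1[V]-\mathbb E_0[V]\leqslant3\mathcal E+\varepsilon w.$$

*Proof.* Let $T$ have supremum $E$ in Definition 1, and let $m$ be the midpoint of the range of $V$. Under either prior, $\|T-m\|_2\leqslant w/2+E/\delta$. If $f_0,f_1$ are the densities of the data, including the randomization of $T$, then by Cauchy–Schwarz

$$|\mathbb E_1T-\mathbb E_0T|\leqslant\Big(\int(T-m)^2(f_0+f_1)\int|f_1-f_0|\Big)^{1/2}\leqslant\varepsilon(w+2E/\delta)\leqslant\varepsilon w+E.$$

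Each $\mathbb E_iT$ is within $E$ of $\mathbb E_iV$. Now take the infimum over $T$. □

For example, let $x\in U(r,\rho/2)$, and let $I$ be a nonempty set of edges that an optimal policy for $x$ always takes, such as its first edge. Compare $x$ with $x+\theta d_I$ for $\theta=\delta^2/4$. The values differ by exactly $\theta\sqrt{v(I)}$, and the total variation is at most $\theta$. Hence

$$\mathcal E\geqslant\delta^2\sqrt{v(I)}/24.\tag{2}$$

## 4 Irreducible Bias in Value Estimation

We scale the rewards so that $\min_e\sigma_e=1$, assume $\rho\geqslant\rho_0$, and set

$$\Lambda=8H\kappa/\delta,\qquad L=\log\Lambda.$$

By (2), $\mathcal E\geqslant2\Lambda^{-2}$.

### 4.1 Single-step priors

We first collect three known ways to hide value in a single decision. The first is due to [10, 11], the second uses Chebyshev extrapolation as in [18], and the third is the usual second-moment bound for a hidden signal, as in [12].

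**Lemma 3.** *Let $k\geqslant2$ be even.*

*(a) There are two priors for $\theta\in[-\sqrt k,\sqrt k]$ under which the laws of $\theta+\mathcal N(0,1)$ are within total variation $\exp(-k)$, and $\mathbb E_1[\theta_+]-\mathbb E_0[\theta_+]\geqslant ck^{-1/2}$.*

*(b) The same holds with $ck^{-3/2}$ in place of $ck^{-1/2}$, and with $\theta\leqslant0$ under prior $0$.*

*(c) Let $0\leqslant\theta_1,\dots,\theta_j\leqslant\sqrt{(\log j)/2}$. Choose $i$ uniformly and add $\theta_i$ to coordinate $i$ of a standard Gaussian vector in $\mathbb R^j$. The resulting mixture has $\chi^2$-divergence at most $j^{-1/2}$ from the standard Gaussian.*

*Proof.* Let $M=\sqrt k/5$, and suppose that two priors on $[-M,M]$ share their first $k$ moments. The density of $\mathcal N(\theta,1)$ relative to $\mathcal N(0,1)$ is $\sum_i\theta^i\mathrm{He}_i/i!$, where the Hermite polynomials $\mathrm{He}_i$ are orthogonal with squared norms $i!$. Bounding the $L^1$ distance by the $L^2$ distance, the total variation is at most

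$$\Big(\sum_{i>k}M^{2i}/i!\Big)^{1/2}\leqslant\Big(\sum_{i>k}\exp(-2i)\Big)^{1/2}\leqslant\exp(-k).$$

For (a), [11, Lemma 1] provides two symmetric priors on $[-1,1]$ that share their first $k$ moments. Their means of $|\theta|$ differ by twice the error of the best uniform approximation of $|\theta|$ by a polynomial of degree $k$. This error is at least $c/k$ by Bernstein's theorem. Scale these priors by $M$.

For (b), a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,0]$ is bounded at $k^{-2}$ by the Chebyshev value $T_k(1+2k^{-2})\leqslant\cosh2<4$. By the Hahn–Banach theorem, evaluation of such polynomials at $k^{-2}$ is represented by a signed measure $\mu=\mu_+-\mu_-$ on $[-1,0]$ of norm at most $4$. Let prior $0$ be $\mu_+$, and let prior $1$ be $\mu_-$ plus a unit atom at $k^{-2}$. Divide both by their common mass, which is at most $4$, and scale by $M$.

For (c), the divergence equals $j^{-2}\sum_i(\exp(\theta_i^2)-1)$. □

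### 4.2 Decomposing paths into detours

Suppose now that transitions are deterministic. Fix $x\in U(r,\rho/2)$, and let $g$ be its gaps. A complete path $P$, from $s_0$ to the terminal state, has reward $V(x)-g(P)$. We will assign each path a cost $q(P)$, large enough to cover what the path can gain from noise, and small enough to be bounded through $\mathcal E$.

**Detours.** Whenever $t$ is reachable from $s$, let the *reference path* from $s$ to $t$ be the one with the least total gap. We break ties by numbering the edges and minimizing $\sum_e2^{\mathrm{index}(e)}$, so that subpaths of reference paths are reference paths. Write $\bar P$ for the reference path with the same endpoints as $P$.

A *detour* is a nonempty path $D$ that shares no edge with $\bar D$. The *detours of* a path $P$ are its maximal subpaths of edges outside $\bar P$. By acyclicity, they are indeed detours, their endpoints lie on $\bar P$, and replacing each such $D$ with $\bar D$ turns $P$ into $\bar P$.

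A detour $D$ from $s$ to $t$ has *type* $(s,t,n)$, where $n=\lceil v(D)\rceil\leqslant2v(D)$. Let $u=n+v(\bar D)$, which depends only on the type.

**Pivots.** The *middle* of $D$ consists of those edges $e$ for which the parts of $D$ strictly before and strictly after $e$ each have variance at most $\frac23v(D)$. The other edges form a prefix and a suffix, each of variance less than $\frac13v(D)$. The middle therefore has variance at least $n/6$.

For each type, we greedily build a list of pairs $(I_1,P_1),(I_2,P_2),\dots$. At each stage, a *candidate* is a path $P'$ from $s$ to $t$, together with a subset $I\subseteq P'$ that has $v(I)\geqslant n/6$ and is disjoint from the sets already listed. We append a candidate with the least $g(P')$, and stop when none is left.

The *rank* of $D$ is the first index $j$ such that $I_j$, in the list of its type, meets the middle of $D$. Until this happens, $D$ with its middle is itself a candidate. Hence the rank exists, it is at most $N$, and

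$$g(P_i)\leqslant g(D)\quad\text{for all }i\leqslant j.\tag{3}$$

The *pivot* of $D$ is the first edge of its middle that lies in $I_j$. Removing the pivot leaves two paths $D^-$ and $D^+$, possibly empty.

**Costs.** Define recursively

$$q(P)=\sum_{D\text{ a detour of }P}\Big(9\sqrt{uL}+2\sqrt{n\log j}+q(D^-)+q(D^+)\Big),$$

where $u$, $n$, and $j$ are those of $D$. Note that the only detour of a detour is itself.

The next lemma is a chaining argument [19]. The splitting of paths at a middle edge is borrowed from the analysis of parametric shortest paths [20]. Charging for the rank of the pivot is what removes the dependence on $N$.

**Lemma 4.** *The maximum over complete paths satisfies $\mathbb E[\max_P(Z(P)-q(P))]\leqslant\Lambda^{-2}$.*

*Proof.* Let $X(s,t)$ be the same maximum over paths from $s$ to $t$. We show that $\mathbb EX(s,t)\leqslant\Lambda^{-2}$, by induction on the length of the longest such path, starting from $X(s,s)=0$.

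Suppose the claim holds for lengths less than $h$. Consider a type $(s,t,n)$ that has at least one detour, and whose longest path from $s$ to $t$ has length at most $h$. Let $\bar D$ be its reference path, and let

$$W(s,t,n)=\max_{D\text{ of this type}}\big(Z(D)-Z(\bar D)-q(D)\big).$$

For each edge $e$ that occurs as a pivot, leading from $s_1$ to $s_2$, let $G_e$ be the maximum of $Z(D)-q(D^-)-q(D^+)$ over detours of this type with pivot $e$. Then $G_e\leqslant X(s,s_1)+Z_e+X(s_2,t)$, and so $\mathbb EG_e\leqslant1\leqslant\sqrt{uL}$ by induction. Since the listed sets are disjoint, the pivot determines the rank. Therefore

$$W_+\leqslant\sum_j\ \sum_{\text{pivots }e\in I_j}\Big(G_e-\mathbb EG_e-4\sqrt{uL}-2\sqrt{n\log j}\Big)_++\Big(-Z(\bar D)-4\sqrt{uL}\Big)_+.$$

Each $G_e$ is a maximum of affine functions of variance at most $n\leqslant u$, and each $I_j$ has at most $H$ edges. By (1), and since $u\leqslant3H\kappa^2$,

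$$\mathbb E[W_+]\leqslant2H\sqrt n\,\Lambda^{-8}\sum_jj^{-2}+2\sqrt u\,\Lambda^{-8}\leqslant\Lambda^{-5}.$$

Now let the longest path from $s$ to $t$ have length $h$. Every path $P$ from $s$ to $t$ satisfies

$$Z(P)-q(P)=Z(\bar P)+\sum_{D\text{ a detour of }P}\big(Z(D)-Z(\bar D)-q(D)\big)\leqslant Z(\bar P)+\sum W(s',t',n')_+,$$

where the last sum is over all types with both endpoints on $\bar P$. The right-hand side is the same for all such $P$. It involves at most $2H^3\kappa^2\leqslant\Lambda^3$ types, so its expectation is at most $\Lambda^{-2}$. □

The second step shows that a nearly optimal path can only have a high cost if the value is hard to estimate.

**Lemma 5.** *Every complete path $P$ satisfies $q(P)\leqslant C_1L^2(\mathcal E+g(P))$, for an absolute constant $C_1\geqslant1$.*

*Proof.* Arrange the detours in the recursion for $q(P)$ into generations. The first consists of the detours of $P$, and each $D$ contributes the detours of $D^-$ and $D^+$ to the next. Variances lie in $[1,H\kappa^2]$ and shrink by a factor of at least $3/2$ per generation, so there are at most $5L$ generations.

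Fix a generation $D_1,\dots,D_m$, with parameters $u_i,n_i,j_i$. It suffices to prove that

$$\sum_i\big(\sqrt{u_iL}+\sqrt{n_i\log j_i}\big)\leqslant CL(\mathcal E+g(P)).\tag{4}$$

The $D_i$ are edge-disjoint subpaths of $P$, so $m\leqslant H$. Each can be replaced, independently of the others, by any path with the same endpoints. Replacements of different $D_i$ cannot share an edge, as this would create a cycle.

*Two alternatives.* Let $J_i$ be whichever of $D_i$ and $\bar D_i$ has the larger variance, so that $u_i\leqslant3v(J_i)$. For $x'=x+\sum_i\theta_id_{J_i}$, we have

$$-g(P)\leqslant V(x')-V(x)-\sum_i\sqrt{v(J_i)}\,(\theta_i)_+\leqslant0.\tag{5}$$

The upper bound holds because no path can collect more than all the positive perturbations. For the lower bound, modify $P$ to take $J_i$ when $\theta_i>0$, and the other of $D_i,\bar D_i$ otherwise. This does not increase its gap, since $g(\bar D_i)\leqslant g(D_i)$.

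Draw the $\theta_i$ independently from either prior in Lemma 3(a), and let $c$ be the constant there. Take an even $k$ of order $L$, large enough that $\varepsilon=\sqrt{H\exp(-k)}\leqslant\min(\delta/2,\,c/2k)$. For large $C_0$ we have $\sqrt k\leqslant\rho/2$, so both priors lie in $U(r,\rho)$. With $S=\sum_i\sqrt{v(J_i)}$, Lemma 2 and (5) give

$$cS/\sqrt k-g(P)\leqslant3\mathcal E+\varepsilon\big(g(P)+\sqrt kS\big).$$

Hence $S\leqslant C\sqrt L(\mathcal E+g(P))$, which bounds the terms $\sqrt{u_iL}$ in (4). It also bounds those terms $\sqrt{n_i\log j_i}$ that have $j_i\leqslant\Lambda^{10}$, since each is at most $\sqrt{10u_iL}$.

*Many alternatives.* Independently for each $i$ with $j_i>\Lambda^{10}$, choose a pair $(I,P')$ uniformly among the first $j_i$ in the list of the type of $D_i$. Add $\theta d_I$ to $x$, with $\theta$ set so that the total reward of $I$ rises by $\sqrt{n_i(\log j_i)/12}$. Since $v(I)\geqslant n_i/6$, we have $\theta\leqslant\sqrt{(\log j_i)/2}\leqslant\rho/2$.

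Let $x'$ be the resulting rewards, and $S'$ the sum of these rises. Replacing each such $D_i$ with its chosen $P'$ collects all the rises, and by (3) does not increase the gap. Thus

$$\max(0,S'-g(P))\leqslant V(x')-V(x)\leqslant S'.$$

Compare this prior with the point mass at $x$. By Lemma 3(c) and independence, the $\chi^2$-divergence is at most $(1+\Lambda^{-5})^H-1\leqslant\Lambda^{-4}$, so the total variation is at most $\Lambda^{-2}$. Lemma 2 with $\varepsilon=1/\Lambda$ gives $S'-g(P)\leqslant3\mathcal E+S'/8$. This bounds the remaining terms in (4). □

### 4.3 Deterministic domains

Together, the two lemmas bound the bias that a small amount of noise can cause.

**Proposition 6.** *In a deterministic domain, let $x\in U(r,\rho/2)$ and $0<\eta\leqslant1/(C_1L^2)$. Then*

$$\mathbb E[V(x+\eta Z)]-V(x)\leqslant\mathcal E+\Lambda^{-2}.$$

*Proof.* The left-hand side equals $\mathbb E[\max_P(\eta Z(P)-g(P))]$, which is at most

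$$\eta\,\mathbb E\big[\max_P(Z(P)-q(P))\big]+\max_P\big(\eta q(P)-g(P)\big).$$

Apply Lemma 4 to the first term and Lemma 5 to the second. □

Our main result follows by adding the noise in small increments.

**Theorem 7.** *Consider any deterministic acyclic domain with the Gaussian observations of Section 2. For every reward function $r$, every $0<\delta\leqslant1$, and every $\rho\geqslant\rho_0$,*

$$B(r)\leqslant C\log^4(8H\kappa/\delta)\,\mathcal E_\delta(r,\rho).\tag{6}$$

*At $r=0$, where the bias is largest, the exponent $4$ can be replaced by $2$. For $\delta=1$, we also have $\operatorname{sd}_r(V(Y))\leqslant C\mathcal E_1(r,\rho)$, and consequently*

$$\mathcal E_1(r,\rho)\leqslant\sup_{x\in U(r,\rho)}\big(B(x)+\operatorname{sd}_x(V(Y))\big)\leqslant C\log^4(8H\kappa)\,\mathcal E_1(r,2\rho).\tag{7}$$

*Proof.* Let $m=\lceil C_1^2L^4\rceil$ and $\eta=m^{-1/2}$. With independent copies $Z^1,\dots,Z^m$ of $Z$, set $x^i=r+\eta(Z^1+\dots+Z^i)$. Then $x^m$ is distributed as $Y$, and

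$$B(r)=\sum_{i=0}^{m-1}\mathbb E\big[V(x^i+\eta Z^{i+1})-V(x^i)\big].$$

Condition on $x^i$. If it lies in $U(r,\rho/2)$, then Proposition 6 applies. Otherwise, the expected increment is at most $\sum_e\mathbb E|Z_e|\leqslant N\kappa$. The latter case has probability at most $2N\exp(-\rho^2/8)$, so for large $C_0$ it contributes at most $\Lambda^{-2}$. Hence

$$B(r)\leqslant m(\mathcal E+2\Lambda^{-2})\leqslant2m\mathcal E,$$

which is (6).

The inequality $V(r+Z)\leqslant V(r)+V(Z)$ shows that $B(r)\leqslant B(0)$. At $x=r=0$ all gaps vanish, and Lemmas 4 and 5 directly give $B(0)\leqslant C_1L^2\mathcal E+\Lambda^{-2}$.

Finally, let $\delta=1$, and let $P_Y$ be the optimal path for $Y$. By the Poincaré inequality, $\operatorname{Var}V(Y)\leqslant\mathbb E[v(P_Y)]$. When $Y\in U(r,\rho/2)$, (2) gives $v(P_Y)\leqslant(24\mathcal E)^2$. The complementary event contributes at most $2NH\kappa^2\exp(-\rho^2/8)\leqslant1\leqslant(24\mathcal E)^2$. The first inequality in (7) holds by definition. The second follows by applying the preceding bounds at each $x$, since $U(x,\rho)\subseteq U(r,2\rho)$. □

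The role of $\delta$ is to separate bias from variance. By (6), every estimator has, somewhere in $U(r,\rho)$, either a bias of at least $cB(r)/L^4$ or a standard deviation of at least $cB(r)/(\delta L^4)$. Taking $\delta$ to be any fixed negative power of $H$ changes $L$ only by a constant factor. This applies in particular to softmax updates, however their temperatures are computed from the data.

Random transitions can also be allowed, provided that different histories never merge.

**Corollary 8.** *Suppose that each nonterminal state other than $s_0$ can be entered from only one edge. Let $p(s)$ be the product of the transition probabilities along the unique history of such a state, with $p(s_0)=1$. Then Theorem 7 holds with $N$ in place of $H$ and $\kappa/\min_sp(s)$ in place of $\kappa$, including in $\rho_0$.*

*Proof.* For each nonterminal $s$, we recursively build a deterministic domain that starts at $s$. Action $a$ earns $p(s)r(s,a)$, then passes through the domains of all its possible nonterminal successors in turn, and ends at an exit shared by all actions. By induction, the optimal value of this domain is $p(s)V(r;s)$. The domain of $s_0$ has $N$ edges. Scaling each reward and observation by $p(s)$ preserves both $B$ and $\mathcal E_\delta$. □

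### 4.4 Stochastic domains

With general transitions there are no paths to decompose. Entropy regularization provides a substitute, at the price of a weaker conclusion.

**Theorem 9.** *Consider any acyclic domain with the Gaussian observations of Section 2, and with $\sigma_e=\sigma$ for all edges. Let $\ell=\log(8N/\delta)$, and suppose that $b=B(r)/(\sigma H)>0$. If $\rho\geqslant\max(\rho_0,8\ell/b)$, then*

$$\frac{\mathcal E_\delta(r,\rho)}{\sigma H}\geqslant\frac{c\,b^2}{\ell^{5/2}}.$$

*Proof.* Take $\sigma=1$ and $\Gamma=8N/\delta$, and choose the inverse-temperature

$$\beta=\max\big(8\ell/\rho,\ \ell^{5/4}\sqrt{\mathcal E/H}\big).$$

By (2), $\mathcal E\geqslant2\Gamma^{-2}$ and $1/\beta\leqslant\Gamma$. Define the soft value [4] to be $0$ in the terminal state, and otherwise

$$F(r;s)=\beta^{-1}\log\sum_a\exp\big(\beta\,(r(s,a)+\mathbb E_{s'|s,a\sim p}[F(r;s')])\big).$$

Let $\pi$ be the softmax policy, with $\pi(a|s)$ proportional to the summands, and let $\mu(s)$ be the probability that it visits $s$.

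*Bias is bounded by entropy.* Let $H(s)$ be the largest number of steps that can remain from $s$. Backward induction gives

$$\mathbb E[\exp(\beta F(Y;s))]\leqslant\exp\big(\beta F(r;s)+\beta^2H(s)/2\big).$$

The inductive step uses the independence of $Z_{s,a}$ from the later values, and Hölder's inequality with exponents $1/p(s'|s,a)$. A similar bound underlies K-learning [21]. Now $V(Y)\leqslant F(Y;s_0)$, and $F(r;s_0)$ is the value of $\pi$ plus $\beta^{-1}$ times its expected total entropy. By Jensen's inequality,

$$B(r)\leqslant\frac{\beta H}2-\frac1\beta\sum_{s,a}\mu(s)\pi(a|s)\log\pi(a|s).$$

For $z\in[0,1]$, we have $-z\log z\leqslant8\ell z(1-z)+\Gamma^{-4}$. Indeed, $-z\log z$ is at most $4\ell z+\Gamma^{-4}$ for all $z$, and at most $2z(1-z)$ for $z\geqslant\frac12$. With $G=\sum_{s,a}\mu(s)\pi(a|s)(1-\pi(a|s))$, we obtain

$$B(r)\leqslant\beta H/2+(8\ell G+\mathcal E)/\beta.\tag{8}$$

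*The softmax policy is almost optimal nearby.* Define $x\in U(r,\rho/2)$ by

$$x(s,a)=r(s,a)+\min\big(\rho/2,\ -\beta^{-1}\log\pi(a|s)\big).$$

Then $x(s,a)+\mathbb E_{s'}[F(r;s')]=F(r;s)-g(s,a)$, where $g(s,a)=(-\beta^{-1}\log\pi(a|s)-\rho/2)_+$. Since $\beta\rho/2\geqslant4\ell$, the most likely action in each state has $g=0$. Thus $F(r;\cdot)$ is the optimal value function of $x$, and $g$ gives its gaps. Moreover, $\pi(a|s)g(s,a)\leqslant\exp(-\beta\rho/2)/\beta\leqslant\Gamma^{-3}$. The value of $\pi$ under $x$ is therefore at least $V(x)-\Gamma^{-2}$.

*Entropy hides value.* Independently in each state, draw two independent actions $a,a'\sim\pi(\cdot|s)$, and draw $\theta$ from one of the priors in Lemma 3(b). If $a\ne a'$, add $\theta$ to $x(s,a)$. Under prior $0$, the optimal value is at most $V(x)$.

Under prior $1$, consider the policy that takes $a$ if $\theta>0$, and $a'$ otherwise. Its action has law $\pi(\cdot|s)$, and by acyclicity the draws in a state are independent of whether that state is reached. Its expected value is therefore at least $V(x)-\Gamma^{-2}+ck^{-3/2}G$.

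Take an even $k$ of order $\ell$, large enough that $\varepsilon=\sqrt{N\exp(-k)}$ satisfies $2H\sqrt k\,\varepsilon\leqslant\Gamma^{-2}$. For large $C_0$, both priors lie in $U(r,\rho)$. Lemma 2 with $w=2H\sqrt k$ gives $G\leqslant C\ell^{3/2}\mathcal E$. Substituting into (8),

$$B(r)\leqslant4\ell H/\rho+C\ell^{5/4}\sqrt{H\mathcal E}.$$

The first term is at most $B(r)/2$, which proves the claim. □

For instance, suppose that every episode lasts $H$ steps and every nonterminal state has at least two actions. Choosing the action with the best observed immediate reward shows that $B(0)\geqslant\sigma H/\sqrt\pi$. Whatever the transitions, every estimator then has worst-case error at least $c\sigma H/\ell^{5/2}$. In contrast, an oracle that reveals an optimal policy allows an unbiased estimate with standard deviation at most $\sigma\sqrt H$.

## 5 Examples

Three examples show which features of Theorem 7 are necessary. In all of them, $\sigma_e=1$ and $\delta=1$.

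First, the factor in (6) must grow with the horizon. In a chain of $H$ states, each with two actions leading to the next, $B(0)=H/\sqrt\pi$. The optimal value is a linear function of the rewards plus half the $\ell_1$ norm of the advantages. By [11, Theorem 1], it can be estimated with root-mean-square error $O(H/\sqrt{\log H})$ for all rewards. The exponent $4$ therefore cannot be reduced below $\frac12$.

Second, the radius must be of order at least $\sqrt{\log N}$. Consider a single decision in which one action has reward $0$ and the other $N-1$ have reward $-\sqrt{\log N}$. The bias is $(\sqrt2-1+o(1))\sqrt{\log N}$. If $\rho\leqslant\frac12\sqrt{\log N}$, then the first action is optimal throughout $U(r,\rho)$, and so $\mathcal E_1\leqslant1$.

Third, a single random transition, followed by merging histories, can make most of the bias removable. The mechanism is that averaging over states smooths the maximum, as it does in linear contextual bandits [13].

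**Proposition 10.** *For every $H\geqslant3$, there is an acyclic domain with unit noise, one random transition, and $N=O(H^2)$, and a reward function $r$, such that for all $\rho$*

$$B(r)\geqslant(\sqrt2-1)\sqrt{(H-2)/\pi}-2\qquad\text{and}\qquad\mathcal E_1(r,\rho)\leqslant2\rho+2.$$

*Proof.* Let $h=H-2$ and $\xi\sim\mathcal N(0,2h)$. Choose $k=O(H)$ numbers $\xi_1,\dots,\xi_k$ whose empirical distribution is within $1$-Wasserstein distance $1$ of the law of $\xi$. They exist because an independent sample has expected distance at most $C\sqrt{h/k}$.

The first step leads to a uniformly random state $(i,j)$, with $i\leqslant H$ and $j\leqslant k$. There, action $a\in\{0,1\}$ enters a corridor $K_{i,a}$ of $h$ forced steps, shared by all $j$. The rewards $r$ are zero, except that action $0$ in state $(i,j)$ earns $\xi_j$.

For $x\in U(r,\rho)$, let $\theta_i=x(K_{i,1})-x(K_{i,0})$. Up to an error of $2\rho+1$, the value $V(x)$ equals

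$$\frac1H\sum_i\big(x(K_{i,0})+\mathbb E[\max(\theta_i,\xi)]\big)=\frac1H\sum_i\big(x(K_{i,0})+\mathbb E[(\theta_i+\xi)_+]\big).$$

This is the mean of the estimator $\frac1H\sum_i\max_aY(K_{i,a})$, whose variance is at most $h/H\leqslant1$. The bound on $\mathcal E_1$ follows.

For the bias, removing the noise of the first two steps can only decrease $\mathbb E[V(Y)]$, by Jensen's inequality. With $\xi'$ an independent copy of $\xi$, we get

$$B(r)\geqslant\mathbb E[\max(\xi',\xi)]-\mathbb E[\xi_+]-2=(\sqrt2-1)\sqrt{h/\pi}-2.\qquad\square$$

At $\rho=\rho_0$, this estimator improves on the greedy one by a factor of order at least $\sqrt{H/\log H}$.

## 6 Conclusion

We showed that, in every deterministic acyclic domain with Gaussian reward errors of fixed variances, the greedy value estimate is locally minimax optimal, up to logarithms of the horizon and the noise ratio. Wherever its bias is large, nearby reward functions have substantially different optimal values that the data cannot tell apart. In this setting, an unbiased temperature such as that of [6] relies on information that the data does not supply, and any estimate of it recovers at most a polylogarithmic factor uniformly over the neighborhood.

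Several questions remain open. The best exponent in (6) lies between $\frac12$ and $4$, and we do not know whether the square in Theorem 9 is tight at the radius stated there. Our proofs do not cover domains with cycles, where one reward can be collected repeatedly, or learners that choose their sample sizes adaptively. Finally, Corollary 8 and Proposition 10 indicate that large gains from bias correction come from random transitions combined with merging histories. Characterizing the removable part of the bias in such domains would show where soft updates have the most to offer.
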